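# A Composition Theorem for Linear Bandits Against Adaptive Adversaries, with Near-Optimal Regret for Dynamic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear bandits whose action set is assembled from smaller ones. The learner selects a feasible subset $s\in\mathcal S\subseteq\{0,1\}^m$ of tasks, selects an action from $\mathcal X_i$ in each chosen task $i$, and observes only the total loss, which lies in $[-1,1]$. Let $\kappa(\mathcal X)$ be the coefficient of $\sqrt T$ in the minimax regret on $\mathcal X$ against adaptive adversaries. For every $\mathcal S$ and all finite sets $\mathcal X_i$, we prove that the coefficient of the composed problem is

$$\kappa(\mathcal S)+\max_{f\in\mathrm{co}(\mathcal S)}\sum_{i=1}^m\kappa(\mathcal X_i)\sqrt{f_i},$$

up to a factor $O(\sqrt{\log m})$. For Cartesian products it is $\sum_i\kappa(\mathcal X_i)$, up to an absolute constant. The upper bound is attained by an efficient black-box reduction.

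We also determine the minimax regret of every decomposable dynamic program up to logarithmic factors, and attain it in polynomial time. For binary trees on $n$ leaves it is $\tilde\Theta(n^{3/2}\sqrt T)$, whereas the general bound for linear bandits gives $n^2\sqrt T$.

## 1 Introduction

Many sequential decisions have several parts. A network operator chooses a route and a configuration for each link on it. An advertiser chooses some markets and a campaign in each. Often only the overall outcome is measured. Adversarial linear bandits model this situation. In round $t$ the learner plays $x_t\in\mathcal X\subset\mathbb R^d$, an adversary who has seen the earlier actions chooses a loss function $\ell_t$, and only $\ell_t(x_t)$ is revealed. Performance is measured by

$$\mathrm{Regret}(T)=\sum_{t=1}^T\ell_t(x_t)-\min_{x\in\mathcal X}\sum_{t=1}^T\ell_t(x).$$

Bubeck et al. [5] obtained pseudo-regret $O(\sqrt{dT\log|\mathcal X|})$ on every finite set. Zimmert and Lattimore [27] obtained this rate with high probability against adaptive adversaries. Maiti et al. [17] achieved it efficiently, up to logarithms, for paths in a directed acyclic graph (DAG) with $d$ edges, and reduced several other domains to DAGs. Bacchiocchi et al. [3] recently achieved it efficiently for subsets of a fixed size, with a matching lower bound.

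This rate can be far from optimal on a given set. Maiti et al. [17] showed that playing $m$ multi-armed bandits at once, with $d_1,\dots,d_m$ arms, has regret $\tilde\Theta(\sum_i\sqrt{d_iT})$, which can be polynomially smaller. They asked for the tight regret of a fixed combinatorial set.

Their formula is the sum of the regrets of the separate tasks. Its proof uses explicit hard instances for multi-armed bandits, so it does not tell us whether this is a general law. We therefore ask:

> *Is the minimax regret of a composed action set determined by the minimax regrets of its parts? Can optimal learners for the parts be efficiently combined into an optimal learner for the whole?*

### 1.1 Contributions and Techniques

Both answers are yes, up to a factor $O(\sqrt{\log m})$, for arbitrary outer and inner sets (Theorem 8). This factor cannot be reduced below $\sqrt{\log m/\log\log m}$. The theorem contains two simple rules: regrets add when all tasks are played, and squared regrets add when one task is chosen.

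We then compute the outer term $\kappa(\mathcal S)$ when $\mathcal S$ is the solution set of a decomposable dynamic program (Theorem 9). This class includes DAG paths, strategies in extensive-form games, and parse trees. The answer is the value $\Phi$ of an explicit concave program. Table 1 compares these results with earlier ones.

| Reference | Action sets | Regret$/\sqrt T$ | Tight on each set | Efficient |
|---|---|---|---|---|
| [27] | all | $\sqrt{d\log\lvert\mathcal X\rvert}$ | no | no |
| [17] | DAG paths | $\sqrt{\lvert E\rvert\log\lvert\mathcal X\rvert}$ | no | yes |
| [17] | products of simplices | $\sum_i\sqrt{d_i}$ | yes | yes |
| [3] | subsets of fixed size | $\sqrt{d\log\lvert\mathcal X\rvert}$ | yes | yes |
| **Theorem 8** | all compositions | $\kappa(\mathcal S)+\max_f\sum_i\kappa(\mathcal X_i)\sqrt{f_i}$ | yes | yes‡ |
| **Theorem 9** | decomposable dynamic programs | $\Phi$ | yes | yes |

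*Table 1: Regret against adaptive adversaries at long horizons, up to logarithmic factors. ‡Given efficient learners for the parts and linear optimization over $\mathcal S$.*

The difficulty in the upper bound is that a rarely selected task learns slowly, looks bad, and is then selected even less. When the probability of a task drops below a threshold, we feed the outer learner *virtual rounds* that reward this task. Every comparator containing the task collects the whole reward, which pays for the slow learning. The outer learner collects very little of it.

The lower bound is the main difficulty. Running hard adversaries for $m$ tasks side by side requires scaling each by $1/m$, and yields only the average of the regrets. To get the sum, all tasks must hide behind the same noise. For an arbitrary set we have no explicit hard instance to modify. We prove that hardness can always be expressed by a *scenario*: a random target action, revealed in stages, whose increments have large Gaussian width. Scenarios can be composed, and every scenario yields an adversary that uses one scalar noise variable per round.

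Our lower bounds use the adaptivity of the adversary. They require polynomially long horizons, and we do not optimize the exponents.

## 2 Preliminaries

Action sets are finite. We identify the affine hull of $\mathcal X$ with $\mathbb R^d$ and write $K=\mathrm{co}(\mathcal X)$. A learner maps its past actions and observed losses to a distribution on $\mathcal X$. Every randomized algorithm can be put in this form. The adversary may randomize and may use all past actions.

**Assumption 1.** Each loss is affine, $\ell_t(x)=\langle x,y_t\rangle+c_t$, and takes values in $[-1,1]$ on $\mathcal X$.

If the affine hull of the original set misses the origin, as it does for paths and dynamic programs, affine and linear losses coincide. Assumption 1 is then the model of [17].

Let $R_T(\mathcal X)$ be the minimax value of $\mathbb E[\mathrm{Regret}(T)]$, and let

$$\kappa(\mathcal X)=\limsup_{T\to\infty}R_T(\mathcal X)/\sqrt T.$$

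A learner is *$(R,\delta)$-safe* if $\mathbb E(\mathrm{Regret}-R)_+\le\delta R$ against every adversary. Throughout, $\delta\le1/2$. Such a learner has regret at most $2R$ in expectation, and also with probability $1-\delta$.

Let $\mathcal S\subseteq\{0,1\}^m$, with every coordinate equal to $1$ in some member. Let $\mathcal X_i$ have dimension $d_i$. The *composition* is

$$\mathcal S\circ(\mathcal X_i)=\{(s,s_1a_1,\dots,s_ma_m):s\in\mathcal S,\ a_i\in\mathcal X_i\}.$$

Its losses have the form $\ell_t(s,a)=c_t+\sum_is_i\ell_{t,i}(a_i)$, where each $\ell_{t,i}$ is affine and varies by at most $2$. For $b\in\mathbb R_+^m$ put

$$\Psi(b)=\max_{f\in\mathrm{co}(\mathcal S)}\sum_ib_i\sqrt{f_i}.$$

**General notations.** The letters $c,C$ denote positive absolute constants. "$T\ge\mathrm{poly}(u,v)$" means $T\ge(2uv)^C$ for a sufficiently large $C$. We write $|v|$ for the Euclidean norm and $\|v\|_J^2=v^\top Jv$. The norm $\|\cdot\|$ has unit ball $K-K$, so its dual $\|y\|_*$ is the range of $\langle\cdot,y\rangle$ on $\mathcal X$.

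A *design* is a distribution $\lambda$ on $\mathcal X$, with mean $\bar\lambda$. By the Kiefer–Wolfowitz theorem [15], there is a design $\lambda^\circ$ whose covariance $\Sigma_\circ$ satisfies $\|x-\bar\lambda^\circ\|^2_{\Sigma_\circ^{-1}}\le d$ on $\mathcal X$, with equality on its support.

## 3 Regret of Composed Action Sets

Section 3.1 combines learners. Section 3.2 puts hard instances in a normal form, and Section 3.3 combines them. Section 3.4 treats dynamic programs.

### 3.1 Combining Learners

Let $L=\ln(2m/\delta)$. A task with a single action needs no learner, so we give it $b_i=0$ and ignore it. We assume that some task remains. For the remaining tasks fix numbers $b_i\ge\sqrt{d_i+L}$. Let $f^*$ attain $\Psi=\Psi(b)$. First-order optimality gives

$$\sum_is_ib_i/\sqrt{f_i^*}\le\Psi\qquad\text{for all }s\in\mathcal S.\tag{1}$$

In particular, $b_i\le\Psi$ and $f_i^*\ge\Psi^{-2}$.

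Each task moves through levels $r=0,1,\dots$, with parameters

$$\rho_{i,r}=4^{-r}f_i^*,\qquad n_{i,r}=\lceil\rho_{i,r}T\rceil,\qquad\delta_r=\frac{8^{-r}\delta}{m},\qquad B_{i,r}=\Big\lceil C_0b_i\sqrt{(1+r)T/\rho_{i,r}}\Big\rceil.$$

Here $C_0$ is a large constant. The last level is the first with $\rho_{i,r}\le1/(m\sqrt T)$. On entering a level, the task starts a fresh learner with horizon $n_{i,r}$. An outer learner runs on $\mathcal S$ with horizon $2T$, and $f$ denotes the mean of its current distribution.

**Algorithm 1.** Start every task at level $r_i=0$. In round $t$:

1. While some task $i$ below its last level has $f_i<\rho_{i,r_i}$, give the outer learner a virtual round with loss $s\mapsto-s_i$. Increase $r_i$ once task $i$ has received $B_{i,r_i+1}$ virtual rounds at its current level.
2. Draw each $a_{t,i}$ afresh from the current distribution of its learner.
3. With probability $1-T^{-1/2}$, draw $s_t$ from the outer learner. Otherwise *explore*: choose $i$ uniformly and let $s_t$ be a fixed member of $\mathcal S$ containing $i$. Let $\tilde f_i$ be the resulting probability that $s_{t,i}=1$.
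4. Play $(s_t,a_t)$. Unless exploring, report the loss to the outer learner.
5. Select each task with $s_{t,i}=1$ with probability $\rho_{i,r_i}/(2\tilde f_i)$. Report the loss to the selected learners that have not exhausted their horizons.

Step 1 ensures $\tilde f_i\ge\rho_{i,r_i}/2$ below the last level, and exploration ensures it at the last level. So Step 5 is well defined.

**Theorem 1.** *Let $T\ge\mathrm{poly}(m,\Psi,L)$. Suppose that the outer learner is $(R_0,\delta)$-safe, and that the learner of task $i$ at level $r$ is $(b_i\sqrt{(1+r)n_{i,r}},\delta_r)$-safe. Then Algorithm 1 is $(R_0+C\Psi\sqrt T,\delta)$-safe.*

*Proof.* All levels have $\rho_{i,r}\ge1/(4m\sqrt T)$. So there are at most $\sum_{i,r}B_{i,r}\le T$ virtual rounds, and the outer horizon suffices. We pad unused rounds of any learner with zero losses.

Fix a task and a level, and write $\rho=\rho_{i,r}$. Let $g_t(a)=\ell_{t,i}(a_{t,i})-\ell_{t,i}(a)$. Let $Z_{i,r}=\max_a\sum_tg_t(a)$, summed over the real rounds at this level. Let $\chi_t$ indicate selection in Step 5. It has conditional mean $\rho/2$ and is independent of $a_{t,i}$. We have

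$$Z_{i,r}\le\frac2\rho\max_a\sum_t\chi_tg_t(a)+\max_aD(a),\qquad D(a)=\sum_t\Big(1-\frac{2\chi_t}\rho\Big)g_t(a).$$

In a selected round, the total loss is a bounded affine function of $a_{t,i}$, chosen independently of that draw. So the first maximum is the regret of the task's learner against a valid adversary, unless its horizon is exceeded. That has probability at most $e^{-c\rho T}$.

The function $D$ is affine. It is therefore controlled by its values at $2\cdot5^{d_i}$ points whose differences form a $1/2$-net of $K_i-K_i$. By (5) in Appendix B, with probability $1-e^{-u}$,

$$\max_aD(a)\le C\sqrt{T(d_i+u)/\rho}+C(d_i+u)/\rho.$$

Integrating from $u=\ln(1/\delta_r)$ and using $\rho T\ge\sqrt T/(4m)$ gives

$$\mathbb E(Z_{i,r}-B_{i,r})_+\le\delta_rB_{i,r}.\tag{2}$$

Let $N$ count the exploration rounds and the virtual rounds in which the outer learner collects the reward. The conditional probabilities of these events sum to at most

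$$M=\sqrt T+\sum_{i,r}\rho_{i,r}B_{i,r+1}\le C\sqrt T\sum_ib_i\sqrt{f_i^*}=C\Psi\sqrt T.$$

Hence $\mathbb Ee^N\le e^{2M}$ and $\mathbb E(N-2M-L)_+\le e^{-L}$.

Let $r_i$ now denote the final level of task $i$. A comparator with $s_i=1$ collects all virtual rewards of that task. Thus the regret against $(s,a)$ is at most

$$\mathrm{Regret}_{\rm outer}+2N-\sum_is_i\sum_{r=1}^{r_i}B_{i,r}+\sum_is_i\sum_{r=0}^{r_i}Z_{i,r}.$$

This is at most

$$\mathrm{Regret}_{\rm outer}+2N+\sum_is_iB_{i,0}+\sum_{i,r}(Z_{i,r}-B_{i,r})_+.$$

By (1), the third term is at most $C\Psi\sqrt T$. By (1) and (2), the last has expectation at most $C\delta\Psi\sqrt T$. ∎

Apart from running the given learners and reading the mean $f$, the algorithm solves one concave program over $\mathrm{co}(\mathcal S)$. Any solution satisfying (1) within a factor $2$ suffices.

### 3.2 A Normal Form for Hard Instances

Let $d\ge1$. For a finitely valued random vector $Z$ and a matrix $J\succ0$, define the *width*

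$$w_J(Z)=\max\mathbb E\langle Z,G\rangle,$$

where the maximum is over couplings of $Z$ with $G\sim N(0,J^{-1})$. It is continuous in $J$ and in the values and probabilities of $Z$. It is unchanged by translations of $Z$ and by changes of coordinates $(Z,J)\mapsto(MZ,MJM^\top)$.

**Lemma 2.**

(a) *$w_J(Z)$ is convex and nonincreasing in $J$, and $w_{tJ}=t^{-1/2}w_J$.*

(b) *If $\mathbb EZ=0$, then $(2\pi)^{-1/2}\,\mathbb E\|Z\|_{J^{-1}}\le w_J(Z)\le(d\,\mathbb E\|Z\|^2_{J^{-1}})^{1/2}$.*

(c) *Let $Z_1,\dots,Z_q$ be independent and centered. Let $\chi_i\in\{0,1\}$ be a function of $(Z_l)_{l\ne i}$. If $J_{ii}$ are the diagonal blocks of $J$, then*

$$w_J(\chi_1Z_1,\dots,\chi_qZ_q)\ge\sum_i\mathbb E[\chi_i]\,w_{J_{ii}}(Z_i).$$

*Proof.* Couple $Z$ with a standard Gaussian $g$, and suppose that $H=\mathbb E[Zg^\top]$ is symmetric positive semidefinite. Since $J^{-1/2}\succeq I-(J-I)/2$,

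$$w_J(Z)\ge\mathrm{tr}(HJ^{-1/2})\ge\mathrm{tr}H-\tfrac12\mathrm{tr}\big(H(J-I)\big).\tag{3}$$

An optimal coupling for $w_I(Z)$ has this property. Indeed, no orthogonal transformation of $g$ increases $\mathrm{tr}H$, so $\mathrm{tr}H$ equals the nuclear norm of $H$. After a change of coordinates, (3) therefore gives a nonincreasing supporting affine function at every $J$. This proves (a), the scaling being immediate.

The upper bound in (b) is Cauchy–Schwarz. For the lower bound, draw independent copies $Z',Z''$ and let $Z$ be the one with the larger inner product with $G$. By symmetry of $G$, this $Z$ has the right law. Moreover $\mathbb E\langle Z,G\rangle=(2\pi)^{-1/2}\mathbb E\|Z'-Z''\|_{J^{-1}}$. Now apply Jensen's inequality.

For (c), change coordinates within blocks so that $J_{ii}=I$. Couple each $Z_i$ optimally with $g_i$, independently across $i$. For $l\ne i$, the centered vector $Z_i$ is independent of $(\chi_i,g_l)$. So $H$ is block diagonal, with blocks $\mathbb E[\chi_i]\,\mathbb E[Z_ig_i^\top]\succeq0$. The last term of (3) vanishes. ∎

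A *$k$-stage scenario* consists of a random target $x^*\in\mathcal X$ and filtrations $\mathcal F_j\subseteq\mathcal G_j$, $0\le j\le k$, on a finite probability space. We regard $\mathcal F$ as public information and $\mathcal G$ as the adversary's information. Put $\mu_j=\mathbb E[x^*\mid\mathcal F_j]$ and $z_j=\mathbb E[x^*\mid\mathcal G_j]$.

Fix a tolerance $\varepsilon\in(0,1/2]$ and define

$$J(\lambda,\mu)=\varepsilon\Sigma_\circ+\mathbb E_{x\sim\lambda}(x-\mu)(x-\mu)^\top,\qquad\Omega_j(J)=\mathbb E\big[w_J(z_j\mid\mathcal G_{j-1})\,\big|\,\mathcal F_{j-1}\big].$$

Here $w_J(z_j\mid\mathcal G_{j-1})$ is the width of the conditional law. Finally, let

$$\omega_j=\min_{\lambda:\ \|\bar\lambda-\mu_{j-1}\|\le\varepsilon}\Omega_j\big(J(\lambda,\mu_{j-1})\big),\qquad W_{k,\varepsilon}(\mathcal X)=\sup_{\text{scenarios}}\frac1{\sqrt k}\,\mathbb E\sum_{j=1}^k\omega_j.$$

Thus $\omega_j$ measures the next increment under the best design that stays close to the public prediction of the target.

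**Lemma 3.** *$W_{1,\varepsilon}\ge c\sqrt d$, and $W_{k,\varepsilon}\le\sqrt{2d\ln|\mathcal X|}$ for all $k$.*

*Proof.* Take $x^*\sim\lambda^\circ$, revealed in one stage. Use coordinates with $\bar\lambda^\circ=0$ and $\Sigma_\circ=I$. Then $|x^*|^2=d$, and every $J=J(\lambda,0)$ has trace at most $2d$. Hence

$$\mathbb E\|x^*\|_{J^{-1}}\ge\mathbb E\big[d/\|x^*\|_J\big]\ge d/\sqrt{\mathrm{tr}J}\ge\sqrt{d/2}.$$

Lemma 2(b) gives the first claim.

For the second, let $\lambda$ be the law of $x^*$ given $\mathcal F_{j-1}$. Then $\mathbb E\|x^*-\mu_{j-1}\|^2_{J^{-1}}\le d$. Draw the optimally coupled $G$ independently of $x^*$ given $\mathcal G_j$. A law with mean $v$ has relative entropy at least $\|v\|_J^2/2$ with respect to $N(0,J^{-1})$. By Cauchy–Schwarz and data processing,

$$\mathbb E\omega_j\le\mathbb E\big\langle x^*-\mu_{j-1},\mathbb E[G\mid x^*,\mathcal G_{j-1}]\big\rangle\le\sqrt{2d\,I(x^*;\mathcal G_j\mid\mathcal G_{j-1})}.$$

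These mutual informations sum to at most $\ln|\mathcal X|$. ∎

The next two propositions show that scenarios capture the hardness of every action set. They are proved in Appendices C and D.

**Proposition 4.** *Let $L=\ln(2/\delta)$, $n\ge\mathrm{poly}(d,L)$, $k=\lceil n^{1/4}\rceil$ and $\varepsilon=n^{-1/2}$. There is a $\big(C\sqrt n\,(W_{k,\varepsilon}+\sqrt{dL}),\delta\big)$-safe learner with horizon $n$.*

**Proposition 5.** *For all $k$, $\varepsilon$ and $T\ge\mathrm{poly}(k,d,1/\varepsilon)$, we have $R_T(\mathcal X)\ge c\sqrt T\,W_{k,\varepsilon}(\mathcal X)$.*

Proposition 5 bounds every $W_{k,\varepsilon}$ by $C\liminf_TR_T/\sqrt T$. Combining this with Lemma 3 and Proposition 4 gives the following.

**Corollary 6.** *We have $c\sqrt d\le\kappa(\mathcal X)\le C\sqrt{d\ln|\mathcal X|}$ and $\liminf_TR_T(\mathcal X)/\sqrt T\ge c\,\kappa(\mathcal X)$. For $L=\ln(2/\delta)$ and $n\ge\mathrm{poly}(d,L)$, there is a $\big(C\sqrt n(\kappa(\mathcal X)+\sqrt{dL}),\delta\big)$-safe learner with horizon $n$.*

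### 3.3 Combining Hard Instances

Let $\mathcal X=\mathcal S\circ(\mathcal X_i)$, and set $W_{k,\varepsilon}=0$ for singletons.

**Lemma 7.** *For every $f\in\mathrm{co}(\mathcal S)$ and $\varepsilon'=\varepsilon/(8m)$,*

$$W_{k,\varepsilon'}(\mathcal X)\ge\frac12\sum_i\sqrt{f_i}\;W_{k,\varepsilon}(\mathcal X_i).$$

*Proof.* Some point of $\mathrm{co}(\mathcal S)$ has all coordinates at least $1/m$. Averaging with it, we may assume $f_i\ge1/(2m)$, at the cost of a factor $\sqrt2$.

Take independent scenarios for the tasks, marked by superscripts $i$. Take also an independent $s^*\in\mathcal S$ with mean $f$. The composed target consists of $s^*$ and the targets of its tasks. The public filtration is generated by the public filtrations of the tasks. The adversary's filtration is generated by their private filtrations and by $s^*$. In particular, $s^*$ is never made public.

Fix a stage $j$ and an atom of $\mathcal F_{j-1}$. Use the coordinates $s$ and $u_i=s_i(a_i-\mu^i_{j-1})$. In these coordinates the public mean is $\mu=(f,0,\dots,0)$. Let $\|\bar\lambda-\mu\|\le\varepsilon'$, let $J=J(\lambda,\mu)$, and consider the measure $\lambda'=\lambda+\varepsilon'\lambda^\circ$. Then $J_{ii}\preceq\int u_iu_i^\top d\lambda'$.

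The function $s_i$ has range at most $1$ on $\mathcal X$. So does $\langle u_i,y\rangle$ whenever $y$ has range at most $1$ on $\mathcal X_i$. Therefore

$$\lambda'(s_i=1)\in[f_i/2,\,2f_i],\qquad\Big\|\int u_i\,d\lambda'\Big\|\le2\varepsilon'.$$

Let $\lambda_i$ be the law of $a_i$ under $\lambda'$ conditioned on $s_i=1$. Its mean is within $8m\varepsilon'=\varepsilon$ of $\mu^i_{j-1}$, and $J_{ii}\preceq2f_i\,J(\lambda_i,\mu^i_{j-1})$. Lemma 2(a) gives $\Omega^i_j(J_{ii})\ge\omega^i_j/\sqrt{2f_i}$.

Given $\mathcal G_{j-1}$, the increment $z_j-z_{j-1}$ is zero in the $s$-coordinates. Its other blocks $s_i^*(z^i_j-z^i_{j-1})$ are independent and centered. Apply Lemma 2(c) and average over $\mathcal G_{j-1}$:

$$\Omega_j(J)\ge\sum_if_i\,\Omega_j^i(J_{ii})\ge\sum_i\sqrt{f_i/2}\;\omega_j^i.$$

Minimize over $\lambda$, sum over $j$, and take suprema over the scenarios. ∎

We can now prove the main theorem.

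**Theorem 8 (Composition).** *Let $\mathcal X=\mathcal S\circ(\mathcal X_i)$ have dimension $d$, and put $\kappa_i=\kappa(\mathcal X_i)$. With maxima over $f\in\mathrm{co}(\mathcal S)$,*

$$c\Big(\kappa(\mathcal S)+\max_f\sum_i\kappa_i\sqrt{f_i}\Big)\le\kappa(\mathcal X)\le C\Big(\kappa(\mathcal S)+\max_f\sum_i\big(\kappa_i+\sqrt{d_i\ln2m}\big)\sqrt{f_i}\Big).$$

*The two sides differ by a factor $O(\sqrt{\ln2m})$. The upper bound holds for $R_T(\mathcal X)/\sqrt T$ whenever $T\ge\mathrm{poly}(m,d,\ln|\mathcal X|)$. Moreover, for $n\ge\mathrm{poly}(m,d)$ and $T\ge\mathrm{poly}(n)$,*

$$\frac{R_T(\mathcal X)}{\sqrt T}\ge c\max_f\sum_i\sqrt{f_i}\,\frac{R_n(\mathcal X_i)}{\sqrt n}.\tag{4}$$

*Proof.* For the upper bound, apply Theorem 1 with $\delta=1/2$ to the learners of Corollary 6, taking $b_i=C(\kappa_i+\sqrt{d_iL})$. These learners exist because $n_{i,r}\ge\sqrt T/(4m)$, while $\ln(2/\delta_r)\le3(1+r)L$ and $r=O(\ln T)$.

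For the lower bound, take $k$ and $\varepsilon$ as in Proposition 4. That proposition and Lemma 3 give

$$R_n(\mathcal X_i)/\sqrt n\le C\big(W_{k,\varepsilon}(\mathcal X_i)+W_{1,\varepsilon}(\mathcal X_i)\big).$$

Multiply by $\sqrt{f_i}$ and sum. Applying Lemma 7 and then Proposition 5 to each of the two sums proves (4). Let $T\to\infty$, then $n\to\infty$, and use the lower limit in Corollary 6. Finally, $R_T(\mathcal X)\ge R_T(\mathcal S)$, since the losses may depend on $s$ alone.

The comparison of the two sides follows from $\kappa_i\ge c\sqrt{d_i}$. ∎

Taking a general $\delta$ in this proof gives a high-probability bound. The regret is then $O\big((\kappa(\mathcal S)+\Psi(\kappa_1,\dots,\kappa_m))\sqrt{T\ln(2m/\delta)}\big)$ with probability $1-\delta$, provided $T$ also exceeds a polynomial in $\ln(1/\delta)$.

### 3.4 Dynamic Programs

A *dynamic program* has finitely many states, all reachable from a root. State $v$ has a nonempty set $E_v$ of rules. Each rule $e$ has a possibly empty set $N(e)$ of child states, and the child relation is acyclic. A solution chooses a rule at the root and, recursively, at every child of a chosen rule.

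The program is *decomposable* if distinct children of a rule have no common descendant, counting each state as its own descendant. A solution then visits each state at most once. So the solutions form a set $\mathcal S\subseteq\{0,1\}^m$, where $m$ is the number of rules. DAG paths are the case $|N(e)|\le1$.

Write $f_v=\sum_{e\in E_v}f_e$. The polytope $\mathrm{co}(\mathcal S)$ consists of the vectors $f\ge0$ with $f_{\rm root}=1$ and $f_v=\sum_{e:v\in N(e)}f_e$ at all other states [19]. Indeed, choosing rule $e\in E_v$ with probability $\sigma_e=f_e/f_v$, independently at each state, gives a solution with mean $f$. We call this *sampling from $f$*. Define

$$\nu_e(f)=f_e\Big(1-\frac{f_e}{f_v}\Big)\quad(e\in E_v),\qquad\Phi=\max_{f\in\mathrm{co}(\mathcal S)}\sum_e\sqrt{\nu_e(f)},$$

with $\nu_e=0$ when $f_v=0$. Each $\nu_e$ is concave, so this is a concave program.

**Theorem 9.** *Consider a decomposable dynamic program with at least two solutions. For $T\ge\mathrm{poly}(m)$, we have $R_T(\mathcal S)\ge c\,\Phi\sqrt T$. For every $T$, a polynomial-time learner has regret $O(\Phi\sqrt T\,L+mL^2)$ with probability $1-\delta$, where $L=2\ln(4mT/\delta)$.*

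*Proof.* The learner is given in Appendix E. For the lower bound, averaging as in Lemma 7 gives $f$ with all $f_e\ge1/(2m)$ and $\sum_e\sqrt{\nu_e(f)}\ge\Phi/\sqrt2$. Sample $x^*$ from $f$ and reveal it in one stage.

The vectors $u_v(x)=(x_e-\sigma_ex_v)_{e\in E_v}$ each have coordinate sum zero. Together they form affine coordinates on the solutions of the flow equations, since $x$ can be recovered from the root downward. We have $u_v(x^*)=x_v^*Z_v$, where $Z_v$ is the centered indicator vector of the rule drawn at $v$. The $Z_v$ are independent, and $x^*_v$ depends only on the draws at other states.

Take $\varepsilon=1/(4m)$. If $\|\bar\lambda-f\|\le\varepsilon$, then $\lambda+\varepsilon\lambda^\circ$ gives each rule mass at most $2f_e$. Hence $J_{vv}\preceq2f_v\mathrm{Cov}(Z_v)$. When rule $e$ is drawn, $\|Z_v\|^2_{\mathrm{Cov}(Z_v)^{-1}}=(1-\sigma_e)/\sigma_e$. Lemma 2 now gives

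$$w_J(x^*)\ge\sum_v\sqrt{\frac{f_v}{4\pi}}\sum_{e\in E_v}\sqrt{\sigma_e(1-\sigma_e)}\ge c\,\Phi.$$

Proposition 5 completes the proof. ∎

Since $1-\sigma_e\le\ln(1/\sigma_e)$, the sum $\sum_e\nu_e(f)$ is at most the entropy of the sampled solution. Thus $\Phi\le\sqrt{m\ln|\mathcal S|}$, and Theorem 9 contains the DAG bound of [17] up to logarithmic factors.

## 4 Applications

Table 2 lists some consequences. Every task has at least two actions, and $\kappa_1\ge\dots\ge\kappa_m$.

| Problem | Minimax regret$/\sqrt T$ | Gap |
|---|---|---|
| Play all $m$ tasks | $\sum_i\kappa_i$ | constant |
| Play one of $m$ tasks | $(\sum_i\kappa_i^2)^{1/2}$ | $\sqrt{\log m}$ |
| Play $r$ of $m$ tasks | $\sum_{i\le r}\kappa_i+(r\sum_{i>r}\kappa_i^2)^{1/2}$ | $\sqrt{\log m}$ |
| Perfect matchings of $K_{q,q}$, with a copy of $\mathcal Y$ on each edge | $q^{3/2}\kappa(\mathcal Y)$ | $\sqrt{\log q}$ |
| Binary trees on $n$ ordered leaves | $n^{3/2}$ | $\log n\,\log(nT)$ |

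*Table 2: Matching upper and lower bounds at long horizons.*

- *Direct sum.* Taking $\mathcal S=\{(1,\dots,1)\}$ gives $\kappa(\prod_i\mathcal X_i)\ge c\sum_i\kappa_i$. Conversely, independent learners that all receive the total loss give $R_T(\prod_i\mathcal X_i)\le\sum_iR_T(\mathcal X_i)$, as in the multi-armed case of [17].

- *Selecting $r$ tasks.* The tabulated expression bounds $\Psi$ from above, by $f_i\le1$ and Cauchy–Schwarz. Selecting the first $r$ tasks attains its first term. If the second term is larger, then $f_i=r\kappa_i^2/\sum_{l>r}\kappa_l^2$ for $i>r$ is feasible and attains it. The outer term is absorbed, because $\kappa(\mathcal S)\le C\sqrt{mr\ln m}$ and $\Psi\ge c\sqrt{mr}$.

- *Matchings.* Here $\sum_e\sqrt{f_e}\le q^{3/2}$, with equality at the uniform point. Also $\kappa(\mathcal S)\le Cq^{3/2}\sqrt{\ln q}$.

- *Binary trees.* States are intervals, and rules split an interval in two. Losses are attached to splits, as in parsing or matrix-chain multiplication. At most $n^2r$ rules have a smaller part with size in $[r,2r)$, and a tree uses at most $n/r$ of them. So each dyadic class contributes at most $n^{3/2}$ to $\Phi$. Since $d=\Theta(n^3)$, Lemma 3 and Proposition 5 give the lower bound. In contrast, $\sqrt{d\ln|\mathcal S|}=\Theta(n^2)$.

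**The logarithm in Theorem 8 is nearly necessary.** The simplex on $N$ vertices has $\kappa=\Theta(\sqrt{N\ln N})$, in agreement with [3]. For the lower bound, a uniform target with $\varepsilon=1/(2N)$ has $J\preceq2I/N$, and hence width at least $c\sqrt{N\ln N}$. Selecting one of $m$ simplices with $\lceil\ln m\rceil$ vertices each gives another simplex. Its coefficient exceeds the lower bound of Theorem 8 by a factor of order $\sqrt{\ln m/\ln\ln m}$.

## 5 Conclusion and Future Work

Against adaptive adversaries, one number per task determines the long-horizon regret of a composed linear bandit up to $O(\sqrt{\log m})$. Learners for the parts can be combined efficiently to attain it. For decomposable dynamic programs, a concave program supplies the remaining outer term.

Three questions remain. Which composition rules hold against oblivious adversaries? What happens at short horizons, where the tasks compete for the bounded range of the loss? Is there an explicit formula for dynamic programs whose solutions may use a state many times?

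## A Related Works

**Combining learners.** Restarting a base learner when its probability falls, and paying for this with negative regret, comes from Corral [1]. Explicit bonuses serve this purpose in [9, 7]. Those methods select one base learner with a specially designed master. Virtual rounds let us use any master on any set $\mathcal S$.

**Lower bounds and complexity measures.** Shared noise underlies the multi-task lower bound of [6]. The decision-estimation coefficient [10] applies to general adversarial problems, but its upper bound has a factor depending on $\log|\mathcal X|$ that its lower bound lacks. Gaussian widths of designs are used for pure exploration in [14, 18]. Scenarios are modeled on sequential complexities [22] and on the martingale variations used in games with asymmetric information [8]. Appendix C builds on the Bayesian reduction of [4], and the upper bound in Lemma 3 follows [23]. Sending the receiver's current estimation error, as in Appendix D, is the idea of feedback coding [24].

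**Dynamic programs.** The full-information problem is studied in [21]. The estimator in Appendix E extends the telescoping estimator of [17], in the centered form of [13]. Its two bonuses adapt ideas from [2] and [16].

## B Technical Lemmas

We use the following standard results.

**Exponential moments.** If $D_t$ is adapted and $|\eta D_t|\le1$, then $e^x\le1+x+x^2$ gives

$$\mathbb E\exp\Big(\eta\sum_t(D_t-\mathbb E_tD_t)-\eta^2\sum_t\mathbb E_tD_t^2\Big)\le1.\tag{5}$$

Here $\mathbb E_t$ conditions on the past. Also, $\mathbb E_Pe^Y\le1$ implies $\mathbb E_QY\le\mathrm{KL}(Q\|P)$.

**Barriers [20].** The interior of $K$ carries a convex function $\phi$, with minimizer $\mu^\circ$, that has the following properties. Put $r=\|y-x\|_{\nabla^2\phi(x)}$.

- If $r\le1$, then $y\in K$.
- $\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle\ge r-\ln(1+r)$.
- $\phi((1-\gamma)y+\gamma\mu^\circ)-\phi(\mu^\circ)\le Cd\ln(1/\gamma)$ for $y\in K$.

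**Transport [11, 12].** Let $\mathcal N=N(\theta_0,V^{-1})$ with $V\succeq I$, and let $\mathcal W_2$ be the Euclidean Wasserstein distance. Then

$$\mathcal W_2(p,\mathcal N)^2\le2\,\mathrm{KL}(p\|\mathcal N)\le\mathbb E_p|\nabla\ln p(\theta)+V(\theta-\theta_0)|^2.\tag{6}$$

The first inequality holds for every law $p$. We use the second only when $\sqrt p$ is Lipschitz with compact support.

**Convex order [25].** Write $Y\le_{\rm cx}Y'$ if $\mathbb Eg(Y)\le\mathbb Eg(Y')$ for all convex $g$. For integrable vectors, this implies a coupling with $\mathbb E[Y'\mid Y]=Y$.

**Matrix Chernoff [26].** Let $V$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $B$, with $\mathbb EV=\tau I$. Then $\mathbb P(V\not\preceq2\tau I)\le de^{-\tau/(3B)}$.

## C Proof of Proposition 4

Write $W=W_{k,\varepsilon}$. For a large constant $C_1$, put

$$\gamma=\sqrt{dL/n},\quad\tau=\lceil2n/k\rceil,\quad B=4d/\gamma,\quad r_0=C_1(\sqrt n\,W+\gamma n),\quad\eta=\gamma/(C_1d).$$

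Let $\Xi=\exp\min\{\eta(\mathrm{Regret}-r_0),n^{1/8}\}$. It suffices to find a learner with $\mathbb E\,\Xi\le1$ against every adversary. Indeed, for $R=r_0+L/\eta$, Markov's inequality then gives

$$\mathbb E(\mathrm{Regret}-R)_+\le e^{-L}/\eta+2ne^{-n^{1/8}}\le\delta R.$$

**Step 1: a known mixture of adversaries.** The learner will round each observed loss to $o_t\in\{-2,2\}$ without bias, and use only $o_t$. Both values have probability at least $1/4$. Such a learner has finitely many pure strategies. By the minimax theorem and compactness, it suffices to achieve $\mathbb E\,\Xi\le1$ when a deterministic adversary $A$ is drawn from a known finite mixture.

Given a policy, let $P$ be the law of $A$ and the learner's history, including its coins. Define $Q$ by $dQ/dP=\Xi/\mathbb E_P\Xi$, and let $D=\mathrm{KL}(Q\|P)$. We construct a policy such that, whenever $dQ/dP\le e^{n^{1/8}}$,

$$\mathbb E_Q\mathrm{Regret}\le r_0+D/\eta.\tag{7}$$

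This is enough. If $\mathbb E_P\Xi>1$, the density bound holds, and (7) gives the contradiction $\ln\mathbb E_P\Xi=\mathbb E_Q\ln\Xi-D\le0$.

**Step 2: the policy.** Time is divided into blocks. At a history $h_0$ that starts a block, the policy fixes

$$\lambda=\tfrac{1-\gamma}3(\lambda^1+\lambda^2+p)+\gamma\lambda^\circ.$$

At a history $h$ in this block, it draws $x'_t\sim\lambda$ and a fair bit $\chi_t$. It plays $x'_t$ if $\chi_t=1$, and otherwise draws its action from a design $\pi_h$. After the round, a coin closes the block with probability $\alpha_h$. A block also closes after $\tau$ rounds.

Let $x^*$ be a best action in hindsight and $\mu(h)=\mathbb E_Q[x^*\mid h]$. Let $\mathcal F_j$ be generated by the history at the end of block $j$, and be constant after the game ends. Under $Q$ we obtain two $k$-stage scenarios: one with $\mathcal G_j=\mathcal F_j\vee\sigma(A)$, and one with $\mathcal G_j=\mathcal F_j$.

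Put $\tilde\mu=(1-\gamma)\mu+\gamma\mu^\circ$ and $r(h)=\|\tilde\mu(h)-\tilde\mu(h_0)\|_{\nabla^2\phi(\tilde\mu(h_0))}$. We require that:

- $p$ is the $Q$-law of $x^*$ given $h_0$;
- $\lambda^1$ and $\lambda^2$ attain the minimum defining $\omega_j$ in the two scenarios;
- $\pi_h$ minimizes $\|\bar\pi_h-(2\mu(h)-\mu(h_0))\|$;
- $\alpha_h=\min\{1,(4r(h)-1)_+\}$.

These requirements depend on the policy through $Q$, so we need a fixed point. In $Q(\cdot\mid h)$ and $Q(\cdot\mid A,h)$, the probabilities of the learner's earlier moves cancel. The rounding probabilities and $\Xi$ are positive. Hence these conditional laws extend continuously to all policy parameters, even where $h$ has probability zero.

Each requirement thus defines a nonempty convex set of parameters, with closed graph. For $\lambda^1,\lambda^2$ this uses Lemma 2(a) and the strict feasibility of $\|\bar\lambda-\mu\|\le\varepsilon$. Kakutani's theorem gives a policy meeting all the requirements.

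Let $\Sigma$ be the covariance of $\lambda$. The variance formula for mixtures and $\gamma\ge\varepsilon$ give

$$\Sigma\succeq\gamma\Sigma_\circ,\qquad\Sigma\succeq\tfrac14\mathrm{Cov}(p),\qquad\Sigma\succeq\tfrac1{16}J(\lambda^i,\mu(h_0))\quad(i=1,2).\tag{8}$$

So $K$ has squared diameter at most $B$ in $\|\cdot\|_{\Sigma^{-1}}$, and

$$\mathbb E_Q\big[\|x^*-\mu(h_0)\|^2_{\Sigma^{-1}}\,\big|\,h_0\big]\le4d.\tag{9}$$

**Step 3: $k$ blocks suffice.** The process $\tilde\mu(h)$ is a $Q$-martingale. A block closed by its coin contains a history with $r(h)\ge1/4$. Stop at the first such history and use convexity afterwards. This shows that the expected increase of $\phi(\tilde\mu)$ over a block is at least $c$ times the probability that the coin closes it.

Thus, from any block start, the expected number of later closures by the coin is at most an integer $\Lambda\le Cd\ln n$. Iterating Markov's inequality, there are at least $2i\Lambda$ such closures with probability at most $2^{-i}$.

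If $k$ blocks do not cover the horizon, at least $k/2$ were closed by the coin. This has $Q$-probability at most $1/n$, and contributes $O(1)$ to (7). All sums below are over the first $k$ blocks.

**Step 4: decomposing the regret.** Let $\mu^t$ be the value of $\mu(h)$ before round $t$. If $r(h)\le1/2$, then $2\tilde\mu(h)-\tilde\mu(h_0)\in K$. So $2\mu(h)-\mu(h_0)$ is within $2\gamma$ of $K$. Also $\|\bar\lambda-\mu(h_0)\|\le2\gamma$. The mean action $q_t=(\bar\lambda+\bar\pi_h)/2$ therefore satisfies $\|q_t-\mu^t\|\le2\gamma$. A round with $r(h)>1/2$ closes its block, so there are at most $k$ such rounds.

The terms $\langle x_t-q_t,y_t\rangle$ are bounded $P$-martingale differences. By (5),

$$\mathbb E_Q\sum_t\langle x_t-\mu^t,y_t\rangle\le C(\gamma n+D/\gamma).\tag{10}$$

The estimator $\hat y_t=2\chi_to_t\Sigma^{-1}(x'_t-\bar\lambda)$ has $P$-mean $y_t$ given $A$ and $h$. Put

$$\bar y_t=\mathbb E_P[y_t\mid h],\qquad\xi^1_t=\hat y_t-y_t,\qquad\xi_t^2=\bar y_t-\hat y_t.$$

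Since $\bar y_t$ is determined by $h$,

$$\mathbb E_Q\sum_t\langle\mu^t-x^*,y_t\rangle=\mathbb E_Q\sum_t\langle x^*-\mu^t,\xi_t^1+\xi_t^2\rangle.\tag{11}$$

Under $P$, the sequence $\xi^1$ is a martingale difference sequence for the history together with $A$. The sequence $\xi^2$ is one for the history alone. We treat both at once, writing $\xi$ and using the corresponding scenario.

Split $x^*-\mu^t=(x^*-\mu(h_0))-(\mu^t-\mu(h_0))$. The variable $\langle\mu^t-\mu(h_0),\hat y_t\rangle$ is bounded by $4B$. Its conditional second moment under $P$ is at most $16\|\mu^t-\mu(h_0)\|^2_{\Sigma^{-1}}$. Apply (5) with parameter $\pm1/(4B)$, then (9) and Jensen's inequality:

$$\Big|\mathbb E_Q\sum_t\langle\mu^t-\mu(h_0),\xi_t\rangle\Big|\le4BD+16dn/B.\tag{12}$$

It remains to bound $\sum_j\mathbb E_Q\langle z_j-\mu_{j-1},N_j\rangle$, where $N_j$ is the sum of $\xi_t$ over block $j$.

**Step 5: comparison with a Gaussian.** Condition on $\mathcal G_{j-1}$ and use coordinates with $\Sigma=I$. Pad the block to length $\tau$ with zeros. Under $P$, each summand has the form $U-\mathbb E_tU$, where $U=\beta(x'-\bar\lambda)$, $x'\sim\lambda$ and $|\beta|\le4$.

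Let $\varsigma$ be an independent sign and $g$ an independent standard normal variable. Symmetrization, contraction and Jensen's inequality give, conditionally on the past,

$$U-\mathbb E_tU\le_{\rm cx}2\varsigma U\le_{\rm cx}8\varsigma(x'-\bar\lambda)\le_{\rm cx}C_2\,g\,(x'-\bar\lambda),\qquad C_2=8\sqrt{\pi/2}.$$

The last law does not depend on the past. Replacing the summands from last to first gives

$$N_j\le_{\rm cx}N'=C_2\sum_{t\le\tau}g_t(x''_t-\bar\lambda),$$

with all $g_t$ and $x''_t\sim\lambda$ independent. Couple them so that $\mathbb E[N'\mid N_j]=N_j$.

Let $V=\sum_t(x_t''-\bar\lambda)(x''_t-\bar\lambda)^\top$, and let $g'$ be an independent standard Gaussian vector. If $V\preceq2\tau I$, set

$$G=\frac{N'/C_2+(2\tau I-V)^{1/2}g'}{\sqrt{2\tau}}.$$

Otherwise set $G=g'$. Then $G$ is a standard Gaussian vector. By the matrix Chernoff bound,

$$N_j=C_2\sqrt{2\tau}\;\mathbb E[G\mid N_j]+e_j,\qquad\mathbb E_P|e_j|\le C_2\sqrt{\tau B}\,d\,e^{-\tau/(3B)}.$$

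We have $\tau/B\ge n^{1/4}/(4\sqrt d)$ and $dQ/dP\le e^{n^{1/8}}$. So all the errors $e_j$ together contribute $O(1)$ under $Q$.

Under $Q$, generate $G$ from $N_j$ by the same kernel. Let $D_j$ be the relative entropy between the conditional $Q$-law and $P$-law of the block. By data processing and (6), $G$ can be coupled with a standard Gaussian at mean squared distance at most $2D_j$. Therefore, conditionally on $\mathcal G_{j-1}$,

$$\mathbb E_Q\langle z_j-\mu_{j-1},G\rangle\le w_\Sigma(z_j\mid\mathcal G_{j-1})+\big(2D_j\,\mathbb E_Q|z_j-\mu_{j-1}|^2\big)^{1/2}.$$

By (8), the first term has mean at most $4\,\mathbb E_Q\omega_j$. The chain rule gives $\sum_j\mathbb E_QD_j\le D$. Using (9), Cauchy–Schwarz and $k\tau\le3n$, we obtain

$$\sum_j\mathbb E_Q\langle z_j-\mu_{j-1},N_j\rangle\le C\big(\sqrt n\,W+\sqrt{ndD}+1\big).$$

Finally, $\sqrt{ndD}\le\gamma n+dD/\gamma$. Together with (10)–(12), this proves (7). ∎

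## D Proof of Proposition 5

Fix a learner, and a scenario attaining at least half of $W_{k,\varepsilon}$. The adversary plays $k$ blocks of length $\tau=\lfloor T/k\rfloor$, followed by zero losses. It first draws an atom of $\mathcal G_0$. It draws the atom of $\mathcal G_j$ after block $j$, and the target $x^*$ at the end. We bound the regret against $x^*$.

Put $B=4d/\varepsilon$. Let $\varphi(u)\propto(1-4u^2)_+^4$ be a probability density. Let $\psi=-\varphi'/\varphi$ and $\iota=\int\psi^2\varphi$.

**Step 1: the losses in block $j$.** Fix the atom of $\mathcal F_{j-1}$. Write $\mu=\mu_{j-1}$ and $J_\lambda=J(\lambda,\mu)$. By Lemma 2(b), $\omega_j\le B$, so $\varepsilon\tau/4\ge\omega_j\sqrt{\tau/\iota}$. Hence every design satisfies

$$\tfrac\tau4\|\bar\lambda-\mu\|+\sqrt{\tau/\iota}\;\Omega_j(J_\lambda)\ge\sqrt{\tau/\iota}\;\omega_j.$$

By Lemma 2(a) and the minimax theorem, there is $y$ with $\|y\|_*\le1/4$ such that

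$$\tau\langle\bar\lambda-\mu,y\rangle+\sqrt{\tau/\iota}\;\Omega_j(J_\lambda)\ge\sqrt{\tau/\iota}\;\omega_j\qquad\text{for all }\lambda.\tag{13}$$

Use coordinates with $\iota\tau\varepsilon\Sigma_\circ=I$, so that $|x-\mu|^2\le B/(\iota\tau)$ on $K$. Let $r=\tau^{1/8}$ and $\chi(\theta)=\min\{1,(2-|\theta|/r)_+\}$. Draw $\theta$ with density proportional to $\chi(\theta)^2e^{-|\theta|^2/2}$. Then on $K$,

$$|\langle x-\mu,\theta\rangle|\le\alpha:=2r\sqrt{B/(\iota\tau)}\le1/8.$$

In round $t$ of the block, draw $\zeta_t\sim\varphi$ independently. Put $u_t=x_t-\mu$ and $v_t=\langle u_t,\theta\rangle+\zeta_t$. The pairs $(x_t,v_t)$ form the block's *transcript*. Let $\hat\theta_{t-1}$ be the posterior mean of $\theta$ given the earlier pairs. The loss is

$$\ell_t(x)=\langle x-\mu,\;y-\theta+\hat\theta_{t-1}\rangle-\zeta_t.$$

It lies in $[-1,1]$ and does not depend on the current action. The learner's observations are determined by the transcript and the public atom.

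**Step 2: the posterior is nearly Gaussian.** Let $p$ be the posterior density at the end of the block. It is proportional to the prior times $\prod_t\varphi(v_t-\langle u_t,\theta\rangle)$. Let $\hat\lambda$ be the empirical design. Define

$$\tilde\psi(v)=\psi(v)\mathbf 1\{|v|\le\tfrac12-2\alpha\},\qquad V=I+\iota\sum_tu_tu_t^\top=\iota\tau J_{\hat\lambda},\qquad\theta_0=V^{-1}\sum_tu_t\tilde\psi(v_t).$$

Write $a_t=\langle u_t,\theta\rangle$. At the true $\theta$,

$$\nabla\ln p(\theta)+V(\theta-\theta_0)=\frac{2\nabla\chi}\chi+\sum_tu_te_t,\qquad e_t=\psi(\zeta_t)-\tilde\psi(\zeta_t+a_t)+\iota a_t.$$

The first term on the right has second moment at most $C/r^2$.

To bound $e_t$, let $\varrho(u)=1/2-|u|$. On the support of $\varphi$ we have

$$|\psi|\le C/\varrho,\qquad|\psi'|\le C/\varrho^2,\qquad\varphi\le C\varrho^4,\qquad|\varphi''|\le C\varrho^2.$$

Considering the cases $\varrho(\zeta_t)\ge3\alpha$ and $\varrho(\zeta_t)<3\alpha$ gives $|e_t|\le C\alpha/\varrho(\zeta_t)^2$. So, given $\theta$, the past and $x_t$, its second moment is at most $C\alpha^2$.

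Since $\tilde\psi$ is odd, Taylor expansion gives, for $|a|\le\alpha$,

$$\int\tilde\psi(v)\varphi(v-a)\,dv=-a\int\tilde\psi\varphi'+O(\alpha^2)=\iota a+O(\alpha^2).$$

Thus $e_t$ has conditional mean $O(\alpha^2)$. Separating the martingale part from these means, and applying (6), yields

$$\mathbb E\,\mathcal W_2\big(p,N(\theta_0,V^{-1})\big)^2\le C\big(r^{-2}+B\alpha^2+B\tau\alpha^4\big)\le CB^3\tau^{-1/4}.\tag{14}$$

**Step 3: advancing the scenario.** Given the transcript and the atom of $\mathcal G_{j-1}$, glue two couplings along $G\sim N(0,V^{-1})$. The first couples the next atom of $\mathcal G_j$ with $G$ and attains $w_V(z_j\mid\mathcal G_{j-1})$. The second couples $\theta_0+G$ optimally with $\theta\sim p$. The adversary draws the next atom from its conditional law given the true $\theta$.

Given the transcript and everything before the block, $\theta$ has law $p$. So under this conditioning the next atom follows exactly the scenario's transition law. Also, the conditional law of each transcript depends only on the current public atom and the earlier transcripts. Multiplying these conditional laws shows two facts.

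- Given $\mathcal F_{j-1}$, the whole scenario is independent of the transcripts of blocks $1,\dots,j$.
- Given everything up to the draw of the atom of $\mathcal G_j$, the target has mean $z_j$.

**Step 4: the regret.** The action $x_t$ carries no further information about $\theta$, so $\mathbb E\langle u_t,\theta-\hat\theta_{t-1}\rangle=0$. By the first fact, the inner products of $x^*-\mu$ with $y$, $\hat\theta_{t-1}$ and $\theta_0$ have mean zero. By the second fact, the expected regret against $x^*$ in the block therefore equals

$$\mathbb E\sum_t\langle u_t,y\rangle+\tau\,\mathbb E\langle z_j-\mu,\theta-\theta_0\rangle.$$

By (14) and Cauchy–Schwarz, replacing $\theta-\theta_0$ by $G$ costs at most $CB^2\tau^{3/8}$. The first fact also gives

$$\tau\,\mathbb E\langle z_j-\mu,G\rangle=\tau\,\mathbb E\,\Omega_j(V)=\sqrt{\tau/\iota}\;\mathbb E\,\Omega_j(J_{\hat\lambda}).$$

Apply (13) to $\hat\lambda$ and sum over the blocks:

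$$R_T(\mathcal X)\ge\sqrt{\tau/\iota}\;\mathbb E\sum_j\omega_j-CkB^2\tau^{3/8}.$$

Padding a one-stage scenario shows $\sqrt k\,W_{k,\varepsilon}\ge W_{1,\varepsilon}\ge c$. So the error is at most half the main term once $\tau^{1/8}\ge CkB^2$. ∎

## E The Learner of Theorem 9

Let $f^*$ attain $\Phi$. We have $\Phi\ge1$, since some state can be reached surely and split evenly between two rules. Concavity of each $\nu_e$ and first-order optimality give

$$\sum_e\nu_e(f)\big/\sqrt{\nu_e(f^*)}\le\Phi\qquad\text{for all }f\in\mathrm{co}(\mathcal S).\tag{15}$$

Rules that are the only option at their state have $\nu_e\equiv0$ and are omitted from (15).

Put $\beta_e=\sqrt{T\nu_e(f^*)}+16L$ and $\mathcal K=\{f\in\mathrm{co}(\mathcal S):f_e\ge1/(mT)\text{ for all }e\}$.

**Algorithm 2.** In round $t$, sample $x_t$ from

$$f_t=\arg\min_{f\in\mathcal K}\ \sum_{s<t}\langle f,\hat y_s-b_s\rangle-\sum_e\beta_e\ln f_e.$$

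For $e\in E_v$, let $\sigma_{t,e}=f_{t,e}/f_{t,v}$ and $M_{t,e}=\max_{s\le t}1/f_{s,e}$, with $M_{0,e}=0$. Set

$$\hat y_{t,e}=\ell_t(x_t)\Big(\frac{x_{t,e}}{f_{t,e}}-\frac{x_{t,v}}{f_{t,v}}\Big),\qquad b_{t,e}=\frac{8L(1-\sigma_{t,e})}{\beta_e}+\frac{\beta_e}4(M_{t,e}-M_{t-1,e}).$$

Both $f^*$ and $f_t$ solve convex programs with $O(m)$ explicit linear constraints. As usual, we analyze exact solutions, which can be approximated to exponentially small error in polynomial time.

**The estimator.** Define the expected subtree losses $Q(e)=y_{t,e}+\sum_{u\in N(e)}V(u)$ and $V(v)=\sum_{e\in E_v}\sigma_{t,e}Q(e)$. By decomposability, given that $v$ is visited, its subtree is independent of the rest of the solution. Hence $\mathbb E_t\hat y_{t,e}=Q(e)-V(v)$. These terms telescope over any solution, so

$$\langle x,\mathbb E_t\hat y_t\rangle=\langle x-f_t,y_t\rangle\qquad\text{for all }x\in\mathrm{co}(\mathcal S).$$

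Direct calculation also gives $\langle f_t,\hat y_t\rangle=0$, $|\hat y_{t,e}|\le1/f_{t,e}$ and $\mathbb E_t\hat y_{t,e}^2\le(1-\sigma_{t,e})/f_{t,e}$. For every $u\in\mathcal K$ it follows that

$$\sum_t\langle f_t-u,y_t\rangle=\sum_t\langle f_t-u,\hat y_t-b_t\rangle+\sum_t\langle f_t,b_t\rangle+\sum_t\langle u,\hat y_t-\mathbb E_t\hat y_t-b_t\rangle.\tag{16}$$

**The third sum.** Fix $e$ and a power of two $\rho\in[1/(2mT),1]$. Apply (5) with $\eta=8\rho L/\beta_e$ to the rounds with $f_{t,e}\ge\rho$. With probability $1-e^{-L}$,

$$\sum_{t:f_{t,e}\ge\rho}(\hat y_{t,e}-\mathbb E_t\hat y_{t,e})\le\frac{\beta_e}{8\rho}+\frac{8L}{\beta_e}\sum_t(1-\sigma_{t,e}).$$

Take a union bound over $e$ and $\rho$, and choose $\rho\le\min_tf_{t,e}<2\rho$. The right side is then at most $\sum_tb_{t,e}$. So the third sum in (16) is nonpositive for all $u$.

**The second sum.** For $t\ge2$ we have $f_{t,e}(M_{t,e}-M_{t-1,e})\le\ln(M_{t,e}/M_{t-1,e})$. Together with (15), this gives

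$$\sum_t\langle f_t,b_t\rangle\le8L\Phi\sqrt T+L\sum_e\beta_e.$$

**The first sum.** Put $z_{t,e}=f_{t,e}(\hat y_{t,e}-b_{t,e})/\beta_e$, so that $|z_{t,e}|\le1/2$. The standard follow-the-regularized-leader inequality bounds the first sum by

$$\ln(mT)\sum_e\beta_e+\sum_{t,e}\beta_e\big(z_{t,e}-\ln(1+z_{t,e})\big)\le L\sum_e\beta_e+2\sum_{t,e}\frac{f_{t,e}^2\hat y_{t,e}^2}{\beta_e}+\sum_t\langle f_t,b_t\rangle.$$

The variables $f_{t,e}^2\hat y_{t,e}^2$ lie in $[0,1]$ and have conditional means at most $\nu_e(f_t)$. By (5), their sum over $t$ is at most $2\sum_t\nu_e(f_t)+L$ with probability $1-e^{-L}$. By (15), the middle term is then $O(\Phi\sqrt T+m)$.

We have $\sum_e\beta_e=\Phi\sqrt T+16mL$. Moving the best solution into $\mathcal K$ changes its total loss by at most $2$. Azuma's inequality bounds $\sum_t\langle x_t-f_t,y_t\rangle$ by $\sqrt{8TL}$ with probability $1-e^{-L}$. All the failure probabilities sum to at most $\delta$, so the regret is $O(\Phi\sqrt T\,L+mL^2)$ with probability $1-\delta$. ∎
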